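\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RQ}{\mathsf{R}}

\title{Superpolynomial Quantum Query Speedups for\\
Multistage Stochastic Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unconstrained multistage stochastic quadratic programs, which include
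linear-quadratic control with random, path-dependent coefficients. The optimal value is a
repeatedly nested expectation with one nesting per stage. When the cost matrix has its
eigenvalues in $[1,\kappa]$ in every scenario, we give a quantum algorithm that estimates
the value to relative error $\eps$ from $O(\sqrt{\kappa}/\eps)$ coherent runs of the
trajectory simulator, for every horizon $D$ and every dimension. This bound is optimal.
Classical algorithms that use the simulator as a black box need $\kappa^{\Omega(\log D)}$
calls when $D^2\le\kappa\le 2^{\sqrt D}$, even at constant error with two state variables
and one control. The quantum advantage for these nested expectations therefore becomes
superpolynomial as the horizon grows. The algorithm also applies when the noise consists of
fair bits and the controller remembers only a window of prescribed length. With the cost
given by a circuit and $\kappa$ polynomially bounded, we show that this variant is
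BQP-complete.
\end{abstract}

\section{Introduction}

Linear-quadratic (LQ) control is a basic model for hedging, trade execution and tracking
under uncertainty. Let $y=(y_0,\dots,y_D)$ be a process that we can simulate. A controller
chooses $u_d$ after seeing $y_0,\dots,y_{d-1}$, and the state moves from a given $x_0$
according to $x_{d+1}=A_dx_d+B_du_d$. The goal is to compute the optimal cost
\[
V\coloneqq\min_u\ \E\sum_{d=0}^{D}\left(u_d^\top R_du_d+x_{d+1}^\top S_dx_{d+1}\right),
\]
where $A_d,B_d$ and $R_d,S_d\succeq0$ are functions of $y_0,\dots,y_d$
\cite{bismut,schweizer}. Dynamic programming gives $V=x_0^\top K_0x_0$, where $K_{D+1}=0$
and
\[
x^\top K_dx=\min_u\ \E\left[u^\top R_du+(A_dx+B_du)^\top(S_d+K_{d+1})(A_dx+B_du)
\,\middle|\,y_0,\dots,y_{d-1}\right].
\]

Each $K_d$ depends on the history, so this recursion is a matrix-valued \emph{repeatedly
nested expectation} (RNE) \cite{rne}. For scalar RNEs with Lipschitz links and a constant
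horizon, Sun, Wang and Blanchet \cite{swb} reach error $\eps$ at quantum cost
$O(\eps^{-1}\log^{3D+1}(1/\eps))$, against a classical cost close to $\eps^{-2}$. This
settles the exponent of $\eps$. Their bound is exponential in $D$, however, and control
problems usually have many stages. Two questions follow. Can a quantum computer avoid
paying for each nesting? If so, is its advantage still only quadratic?

We answer both questions for quadratic costs. If the cost has condition number $\kappa$ in
the sense of Definition~\ref{def:qp}, then $O(\sqrt\kappa/\eps)$ coherent trajectory
simulations give $V$ to relative error $\eps$. The bound has no logarithms and no further
dependence on the horizon or the dimension. It equals the worst-case cost of evaluating one
fixed policy, so optimizing over all policies requires no extra simulations, up to a
constant factor. No classical black-box algorithm comes within a polynomial of this. For
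$\kappa=D^2$ and constant error, the quantum algorithm simulates $O(D)$ trajectories, while
every such classical algorithm needs $D^{\Omega(\log D)}$ simulator calls.

The algorithm does not recurse and never estimates an inner expectation. Conditional
expectation is an orthogonal projection, and a quantum computer can reflect about the whole
space of adapted policies by running the simulator once backwards and once forwards. We
alternate this reflection with a unitary that encodes the cost of a single scenario. The
first-order optimality conditions then say that the optimal policy acts as a catalyst for a
phase that encodes $V$ exactly. The classical lower bound comes from a hedging question:
which of two assets replicates a given digital payoff? We show that this question is hard
to answer from samples, and that an LQ problem can nest it many times while $\kappa$ grows
by only a constant factor per nesting.

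\subsection{Related Works}

Quantum mean estimation is developed in \cite{montanaro,ko}. Near-quadratic speedups for
one nesting and for a constant number of nestings are given in \cite{bhsw} and \cite{swb},
and stochastic game trees are treated in \cite{games}. On the classical side, scenario-tree
bounds for multistage programs are exponential in the number of stages \cite{sn}.
Multilevel methods restore the Monte Carlo rate for nested expectations at a fixed horizon
\cite{rne,shk}.

Our algorithm combines several known ideas. When there are no decisions, its basic step is
the Grover iteration with complex phases of Kothari and O'Donnell \cite{ko}. Alternating
between single scenarios and the projection onto adapted policies is the principle of
progressive hedging \cite{rw}. Catalysts, and the simulation in Lemma~\ref{lem:simulate},
come from the transducers of Belovs, Jeffery and Yolcu \cite{by,bjy}. Related least-squares
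quantities for span programs and electric networks are studied in \cite{ij,arz}. Once the
projection is available, quantum linear solvers \cite{hhl} could also be used. We use
catalysts to obtain the optimal bound.

Recent quantum algorithms and BQP-hardness results for Riccati and LQ problems
\cite{wwllj,sl} concern deterministic coefficients and a very large state vector. Our
separations hold with at most two state variables or two decisions per stage, and the
difficulty comes from the scenario tree.

Amplifying a query separation by recursion goes back to \cite{bv}. The closest precedent for
our lower bound is the $n^{\Omega(\log\log n)}$ bound of Zhan, Kimmel and Hassidim
\cite{zkh} for Boolean trees of depth $n$ under a promise, which Jeffery and Kimmel
\cite{jk} related to effective resistance. We use a different base problem, together with
the composition theorem of \cite{glss}.

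\subsection{Setup}

Let $y=(y_0,\dots,y_D)\sim\pi$ take finitely many values, as the output of any digital
simulator does. We make no Markov assumption, and no query bound depends on the number of
values.

\begin{definition}\label{def:qp}
A \emph{multistage stochastic quadratic program} is given by a map $y\mapsto Q(y)$ into real
symmetric positive semidefinite $N\times N$ matrices. A \emph{policy} is a random vector
$z=(1,u_0,\dots,u_D)\in\R^N$ in which the block $u_d$, of a prescribed size, is an arbitrary
function of $y_{<d}$. The \emph{value} is
\begin{equation}\label{eq:value}
V\coloneqq\min_z\ \E\left[z^\top Q(y)z\right].
\end{equation}
The program is \emph{$\kappa$-conditioned} if $I\preceq Q(y)\preceq\kappa I$ for every $y$,
where $\kappa$ is known.
\end{definition}

The minimum is attained, since the objective is a nonnegative quadratic on a
finite-dimensional affine space. The leading coordinate $1$ accounts for linear and constant
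terms. The LQ problem above has this form because each state is linear in $z$. Its condition
number can grow with $D$, for example when the dynamics are unstable.

In the notation of \cite{swb}, an RNE with links $g_d$ is the recursion
\begin{equation}\label{eq:rne}
\gamma_D(y_{<D})=\E[g_D(y)\mid y_{<D}],\qquad
\gamma_d(y_{<d})=\E\left[g_d(y_{\le d},\gamma_{d+1}(y_{\le d}))\mid y_{<d}\right].
\end{equation}
A $\kappa$-conditioned program is the matrix-valued case in which $g_D=Q$ and $g_d$ is the
Schur complement that eliminates $u_{d+1}$. Eliminating $u_0$ from $\gamma_0$ gives $V$.

\subsection{Main Results and Organization}

A \emph{run} is one coherent simulation of a whole trajectory, or its inverse
(Section~\ref{sec:oracle}). All algorithms must succeed with probability at least $2/3$. Our
main quantum result is proved in Section~\ref{sec:quantum}.

\begin{theorem}\label{thm:quantum}
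For every $\eps\in(0,1)$, a quantum algorithm estimates the value of any
$\kappa$-conditioned program to relative error $\eps$ using $O(\sqrt\kappa/\eps)$ runs and
evaluations of $Q$. The implied constant is absolute. For $\kappa\ge2$ and $\eps\le1/24$,
every quantum algorithm with black-box access to the simulator needs
$\Omega(\sqrt\kappa/\eps)$ runs in the worst case.
\end{theorem}

Section~\ref{sec:classical} shows that classical algorithms cannot match this bound up to
any polynomial.

\begin{theorem}\label{thm:classical}
Let $D$ be sufficiently large and let $D^2\le\kappa\le2^{\sqrt D}$. Suppose that a randomized
algorithm with black-box access to the simulator estimates the value of every
$\kappa$-conditioned program of horizon $D$ to relative error $1/2$. Then it makes at least
\[
\kappa^{(\log_2D)/110}
\]
simulator calls in the worst case. This holds already for LQ problems with two state
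variables and a scalar control.
\end{theorem}

Many nonlinear scalar RNEs can be rewritten as quadratic programs. Recall that a function
$g$ on $(0,\infty)$ is \emph{operator monotone} if $0\prec A\preceq B$ implies
$g(A)\preceq g(B)$ for matrices of every size.

\begin{corollary}\label{cor:loewner}
Consider a scalar RNE \eqref{eq:rne} with $g_D\in[1,\kappa]$. Suppose that each link
$g_d(y_{\le d},\cdot)$ is a known positive operator monotone function on $(0,\infty)$ that
maps $[1,\kappa]$ into itself. Then $\gamma_0$ can be estimated to relative error
$\eps\in(0,1)$ with $O(\kappa(D+1)/\eps)$ runs.
\end{corollary}

Operator monotone links include the powers $\zeta^\beta$ with $0\le\beta\le1$, which occur
in risk-sensitive evaluation. They also include the Epstein--Zin aggregators \cite{ez} of the
form $(a+b\zeta^p)^{1/p}$ with $a,b>0$ and $0<|p|\le1$.

Theorem~\ref{thm:classical} says nothing about classical algorithms that inspect the source
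code. Section~\ref{sec:memory} gives a result that covers them, for controllers with limited
memory. These are quadratic team problems in the sense of \cite{radner}.

\begin{theorem}\label{thm:bqp}
Let $y_0,\dots,y_D$ be independent fair bits, and restrict \eqref{eq:value} to policies in
which $u_d$ depends only on the last $\mu$ bits of $y_{<d}$. The input consists of $D$,
$\mu$, $\kappa$ and the block sizes in unary, a threshold $\theta>0$, and a classical circuit
that computes a rational matrix $Q(y)$, promised to satisfy $I\preceq Q(y)\preceq\kappa I$.
Deciding whether $V\le\theta$ or $V\ge4\theta$ is complete for promise-BQP, even with blocks
of size two.
\end{theorem}

We add three comments on the scope of these results.
\begin{itemize}
\item Uniform conditioning can be replaced by second moments. Given bounds
$\|z\|_2\le s_1$ and $\|Qz\|_2\le s_2$ at an optimal policy, additive error $\eps$ costs
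$O(s_1s_2/\eps)$ runs (Proposition~\ref{prop:general}).
\item The algorithm also gives access to the optimal policy $z$ of a $\kappa$-conditioned
program. Let $f(y)\perp e_1$ with $|f(y)|\le1$. The value of $Q+t(e_1f^\top+fe_1^\top)$ is a
quadratic polynomial in $t$ with linear coefficient $2\E[f^\top z]$. Applying
Theorem~\ref{thm:quantum} at $t=\pm1/2$, after rescaling, gives $\E[f^\top z]$ to within
$O(\eps V)$. One example is a coordinate of the first decision.
\item The decisions are unconstrained, and the maximum is not operator monotone. Our results
therefore do not cover optimal stopping.
\end{itemize}

\subsection{Quantum Oracle Model and Complexity}\label{sec:oracle}

We work in the code-access model of \cite{ko,swb}. Stage $d$ has its own register, which we
call slot $d$. Its simulator is a unitary $U_d$ on that slot, controlled by the earlier
outcomes, with
\[
U_d:\ \ket{y_{<d}}\ket{0}\longmapsto\ket{y_{<d}}\sum_{y_d}\sqrt{\pi(y_d\mid y_{<d})}\,
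\ket{y_d}\ket{\mathrm{garbage}_{y_{\le d}}}.
\]
The garbage states are arbitrary unit vectors. A run is one application of
$U\coloneqq U_D\cdots U_0$ or of $U^\dagger$, so it consists of $D+1$ single-stage calls.
Operations that do not involve the simulator are free in the query count. For
$\kappa$-conditioned programs, the additional gate cost per run is $O(1)$ evaluations of $Q$
plus a polynomial in $N$, the register lengths and $\log(\kappa/\eps)$. No quantum random
access memory is needed.

A classical simulator call returns a sample of $y_d$ given a history $y_{<d}$. The algorithm
may choose the stages and histories adaptively, and it knows the map $Q$.

\subsection{Notations}

We write $y_{<d}$ for $(y_0,\dots,y_{d-1})$, and define $y_{\le d}$ and $y_{\ge d}$ in the
same way. The Euclidean norm is $|\cdot|$, and $\|f\|_2^2\coloneqq\E|f|^2$. Standard basis
vectors are denoted $e_j$, and $[M]\coloneqq\{1,\dots,M\}$. For a partial Boolean function
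$F$, let $\RQ_\delta(F)$ be its randomized query complexity with error $\delta$, and let
$\RQ\coloneqq\RQ_{1/3}$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.
In particular, they do not depend on $D$.

\section{Classical Algorithms}\label{sec:classical}

\subsection{The Replication Problem}

Let $n$ be even and let $w\in\{\pm1\}^n$ be a sequence of fair coin flips. Think of two
assets, one that moves by $w_t$ at odd times and one that moves by $w_t$ at even times. Let
$\mathcal T_{+1}$ and $\mathcal T_{-1}$ be the odd and the even elements of $[n]$. The gains
that can be obtained by trading asset $c\in\{\pm1\}$ form the linear space
\[
\mathcal L_c\coloneqq\Big\{w\mapsto\sum_{t\in\mathcal T_c}h_t(w_1,\dots,w_{t-1})\,w_t\Big\},
\]
where the $h_t$ are arbitrary real functions. Martingale increments at different times are
orthogonal, so $\mathcal L_{+1}\perp\mathcal L_{-1}$.

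\begin{definition}
The \emph{replication problem} $F_n$ takes as input the truth table of a payoff
$f:\{\pm1\}^n\to\{\pm1\}$ that is promised to lie in $\mathcal L_{+1}\cup\mathcal L_{-1}$.
The output is the unique $c$ with $f\in\mathcal L_c$.
\end{definition}

\begin{proposition}\label{prop:base}
For all sufficiently large even $n$, we have $\RQ(F_n)\ge n^{1/5}$.
\end{proposition}

The full proof is in Appendix~\ref{app:base}. The idea is as follows.

\begin{proof}[Proof Sketch.]
We let the price of the payoff be the average of a hidden population of $M$ signs. Whenever
asset $c$ moves, the population is duplicated and split at random between the two outcomes.
At the end one individual is selected, and its sign is the payoff. A query can be answered by
tracing one ancestral line. The law of $q$ such lines depends on $c$ only at the nodes where
the queried paths branch, and the total effect is $O(q^3/M)$. The final selection could also
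reveal $c$, but only in a population that still contains both signs. Since ancestral lines
merge, $q$ queries cannot find such a population beyond depth $O(qM\log q)$.
\end{proof}

\subsection{Nested Replication}

We now compose $F_n$ with itself. Given $\xi:(\{\pm1\}^n)^k\to\{\pm1\}$, extend it to shorter
sequences by
\[
\xi(w_1,\dots,w_{j-1})\coloneqq F_n\big(\xi(w_1,\dots,w_{j-1},\cdot)\big),
\qquad j=k,\dots,1,
\]
where each $w_j$ is now a block of $n$ flips. Under the promise that all these values are
defined, let $F_n^{(k)}(\xi)$ be the value at the empty sequence.

\begin{theorem}[{Corollary 1 in \cite{glss}}]\label{thm:glss}
For partial Boolean functions $f$ and $g$, the block composition satisfies
$\RQ_{1/3}(f\circ g)=\Omega\big(\RQ_{4/9}(f)\sqrt{\RQ_{1/3}(g)}\big)$.
\end{theorem}

Majority voting gives $\RQ_{4/9}(f)=\Omega(\RQ(f))$. Since $F_n^{(k)}=F_n^{(k-1)}\circ F_n$,
Proposition~\ref{prop:base} shows that each level multiplies the query complexity by
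$\Omega(n^{1/10})$. Hence, for all sufficiently large even $n$ and all $k\ge1$,
\begin{equation}\label{eq:composed}
\RQ\big(F_n^{(k)}\big)\ge n^{k/11}.
\end{equation}

We encode $F_n^{(k)}$ as a control problem with $k$ epochs. Epoch $j$ consists of $n$ fair
flips $w_j=(w_{j,1},\dots,w_{j,n})$, followed by one more fair flip $c_j$. The last step of
the last epoch also outputs the bit $\xi(w_1,\dots,w_k)$. Put $c_0\coloneqq+1$. We call $c_j$
a \emph{claim}, and say that it is \emph{true} if $c_j=\xi(w_1,\dots,w_j)$.

The controller chooses a real number $u_{j,t}$ just before the flip $w_{j,t}$. Starting from
$x_0\coloneqq1$, set
\begin{equation}\label{eq:dynamics}
m_j\coloneqq\sum_{t\in\mathcal T_{c_{j-1}}}u_{j,t}w_{j,t},\qquad
x_j\coloneqq x_{j-1}+c_jm_j.
\end{equation}
The cost is
\begin{equation}\label{eq:hardcost}
1+|u|^2+4^{k+1}\,\one\{c_k\text{ is false}\}\,x_k^2.
\end{equation}
Decisions at all other steps enter only through $|u|^2$. Up to the additive constant $1$,
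this is an LQ problem whose two state variables are $x$ and the running gain $m$.

\begin{proposition}\label{prop:embed}
If $F_n^{(k)}(\xi)=+1$, then $V\le2^k$. If $F_n^{(k)}(\xi)=-1$, then $V\ge4\cdot2^k$.
\end{proposition}

\begin{proof}
Let $f_j\coloneqq\xi(w_1,\dots,w_{j-1},\cdot)$. This payoff lies in $\mathcal L_{c_{j-1}}$ if
$c_{j-1}$ is true, and it is orthogonal to $\mathcal L_{c_{j-1}}$ if $c_{j-1}$ is false.
Given everything before it, each claim $c_j$ with $j\ge1$ is true with probability $1/2$.

Suppose first that $c_0$ is true. As long as all claims have been true, trade so that
$m_j=x_{j-1}f_j(w_j)$. Set all other decisions to zero. In a trading epoch,
$x_j=x_{j-1}(1+c_jf_j(w_j))$. By induction,
\[
x_j=2^j\,\one\{c_0,\dots,c_j\text{ are true}\}.
\]
The last term of \eqref{eq:hardcost} therefore vanishes. Orthogonality of increments gives
$\E\sum_tu_{j,t}^2=\E m_j^2=\E x_{j-1}^2=2^{j-1}$. Thus $V\le1+\sum_{j=1}^k2^{j-1}=2^k$.

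Now suppose that $c_0$ is false, and take any policy. Let $E_j$ be the event that
$c_0,\dots,c_j$ are all false, so that $\mathbb P(E_j)=2^{-j}$. Given the history before
epoch $j$, the gain $m_j$ is a function of $w_j$ that lies in $\mathcal L_{c_{j-1}}$. On
$E_{j-1}$ it is orthogonal to $f_j$. Since $c_j$ is false exactly when $c_j=-f_j(w_j)$,
\[
\E[x_j\one_{E_j}]=\tfrac12\,\E\big[(x_{j-1}-f_j(w_j)m_j)\one_{E_{j-1}}\big]
=\tfrac12\,\E[x_{j-1}\one_{E_{j-1}}].
\]
So $\E[x_k\one_{E_k}]=2^{-k}$, and Cauchy--Schwarz gives $\E[x_k^2\one_{E_k}]\ge2^{-k}$. The
expected cost is at least $4^{k+1}2^{-k}=4\cdot2^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Let $k\coloneqq\lfloor\log_4(\kappa/(5D))\rfloor$, and let $n$ be the largest even integer
with $k(n+1)\le D+1$. For large $D$, the assumption on $\kappa$ gives
$\frac15\log_2\kappa\le k\le\frac12\sqrt D$, and so $n\ge\sqrt D$. Add idle steps at the
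start to make the horizon exactly $D$.

By \eqref{eq:dynamics}, $x_k=a(y)^\top z$ for a vector $a(y)$ with $|a(y)|^2=1+kn/2\le D$.
The cost matrix is
\[
Q(y)=I+4^{k+1}\,\one\{c_k\text{ is false}\}\,a(y)a(y)^\top,
\]
so $I\preceq Q(y)\preceq(1+4\kappa/5)I\preceq\kappa I$. The map $Q$ does not depend on $\xi$,
because the bit that it needs is part of $y_D$. Every simulator call can be answered with at
most one query to $\xi$. By Proposition~\ref{prop:embed}, an estimate of relative error $1/2$
determines $F_n^{(k)}(\xi)$. By \eqref{eq:composed}, the number of calls is at least
$n^{k/11}\ge D^{(\log_2\kappa)/110}=\kappa^{(\log_2D)/110}$.
\end{proof}

\section{Quantum Algorithms}\label{sec:quantum}

\subsection{Reflecting about the Adapted Policies}

Write $U\ket0=\sum_y\sqrt{\pi(y)}\ket{\bar y}$, where $\ket{\bar y}$ contains $y$ and its
garbage. These vectors are orthonormal. We add an index register with basis
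$e_0,e_1,\dots,e_N$. The indices $1,\dots,N$ label the coordinates of $z$, and the index $0$
is spare. A random vector $f(y)\in\C^N$ is represented by
\[
\ket f\coloneqq\sum_y\sqrt{\pi(y)}\,f(y)\otimes\ket{\bar y},
\]
which has norm $\|f\|_2$. Two unit vectors play a special role:
\[
\ket o\coloneqq e_0\otimes U\ket0,\qquad\ket e\coloneqq e_1\otimes U\ket0.
\]

Let $P_0$ be the diagonal projector defined by the following test. If the index belongs to
the block $u_d$, it checks that slots $d,\dots,D$ are zero. If the index is $0$ or $1$, it
checks that all slots are zero. Put $P\coloneqq UP_0U^\dagger$. The reflection $2P-I$ costs
two runs.

\begin{lemma}\label{lem:project}
We have $P\ket o=\ket o$ and $P\ket f=\ket{\tilde f}$, where $\tilde f$ is obtained from $f$
by replacing the first coordinate with its mean, and the block $u_d$ with its conditional
expectation given $y_{<d}$.
\end{lemma}

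\begin{proof}
Fix an index in the block $u_d$. The unitaries $U_0,\dots,U_{d-1}$ do not touch slots
$d,\dots,D$, so they commute with the test and cancel in $UP_0U^\dagger$. The remaining
unitaries are controlled by $y_{<d}$. For each value of $y_{<d}$, the operator $P$ therefore
projects slots $d,\dots,D$ onto the unit vector
\[
\sum_{y_{\ge d}}\sqrt{\pi(y_{\ge d}\mid y_{<d})}\,
\bigotimes_{j\ge d}\ket{y_j}\ket{\mathrm{garbage}_{y_{\le j}}}.
\]
Applied to $\ket f$, this averages the chosen coordinate of $f$ against
$\pi(\cdot\mid y_{<d})$. The indices $0$ and $1$ are the case $d=0$.
\end{proof}

\subsection{The Value as a Phase}

Fix $\sigma>0$. For each scenario, the Cayley transform
\[
C(y)\coloneqq(\sigma I-iQ(y))(\sigma I+iQ(y))^{-1}
\]
is unitary. Let $C$ apply it to the index register, controlled by $y$, and act trivially on
$e_0$. This takes two evaluations of $Q$, one to compute and one to uncompute. For a scale
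$r>0$, define
\begin{equation}\label{eq:step}
\ket{\eta_r}\coloneqq\frac{\sqrt\sigma\ket o-\sqrt r\ket e}{\sqrt{\sigma+r}},\qquad
G_r\coloneqq\big(I-2\ket{\eta_r}\!\bra{\eta_r}\big)(2P-I)\,C.
\end{equation}
Both reflections are known operators conjugated by $U$. So $G_r$ costs $O(1)$ runs. The same
is true if $G_r$ is controlled, or if $r$ is read from another register.

\begin{lemma}\label{lem:phase}
Let $z$ be an optimal policy, and let $\Lambda\coloneqq\sigma\|z\|_2^2+\|Qz\|_2^2/\sigma$.
For every $r>0$ there is a vector $\ket{c_r}\perp\ket o$ such that
\[
G_r\big(\ket o+\ket{c_r}\big)=\omega_r\ket o+\ket{c_r},\qquad
\omega_r\coloneqq\frac{r-iV}{r+iV},\qquad
\|c_r\|^2=\frac{\Lambda r}{r^2+V^2}.
\]
\end{lemma}

\begin{proof}
Let $p\coloneqq Qz$. We may perturb $u_d$ by any function of $y_{<d}$. By optimality, the
corresponding block of $p$ has conditional mean zero given $y_{<d}$. It follows that
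$V=\E[z^\top p]=\E[p_1]$. Lemma~\ref{lem:project} now gives
\begin{equation}\label{eq:kkt}
P\ket z=\ket z,\qquad P\ket p=V\ket e.
\end{equation}
Let $\ket\psi\coloneqq\ket z+(i/\sigma)\ket p$. Since $z$ and $p$ are real,
$\|\psi\|^2=\Lambda/\sigma$. Also $\braket{e|\psi}=1+iV/\sigma$. In each scenario
$z+ip/\sigma=(\sigma I+iQ)z/\sigma$, so $C\ket\psi=\ket z-(i/\sigma)\ket p$. By
\eqref{eq:kkt},
\[
(2P-I)\,C\ket\psi=\ket\psi-\frac{2iV}{\sigma}\ket e.
\]

Put $\alpha\coloneqq(r+iV)/\sqrt{r\sigma}$. The operator $(2P-I)C$ fixes $\ket o$, so it
sends $\alpha\ket o+\ket\psi$ to
$\ket\varphi\coloneqq\alpha\ket o+\ket\psi-(2iV/\sigma)\ket e$. We compute
\[
\sqrt{\sigma+r}\,\braket{\eta_r|\varphi}
=\sqrt\sigma\,\alpha-\sqrt r\Big(1-\frac{iV}{\sigma}\Big)
=\frac{iV(\sigma+r)}{\sigma\sqrt r}.
\]
The last reflection therefore subtracts $(2iV/\sqrt{r\sigma})\ket o-(2iV/\sigma)\ket e$ from
$\ket\varphi$, which leaves $\bar\alpha\ket o+\ket\psi$. Divide by $\alpha$ and set
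$\ket{c_r}\coloneqq\ket\psi/\alpha$.
\end{proof}

The catalyst $\ket{c_r}$ contains the optimal policy, and we do not know how to prepare it.
But it is returned unchanged, so one copy of very small amplitude can serve many steps.
Leaving that copy out causes little error.

To make this precise, define a \emph{phase circuit} with scales $r_0,\dots,r_{m-1}$ as
follows. It starts from a known state. For $j=0,\dots,m-1$, it multiplies the range of a known
projector $\Pi_j$ by $\omega_{r_j}$ and then applies a known unitary $W_j$. It ends with a
measurement.

\begin{lemma}\label{lem:simulate}
Given $B\ge\sum_{j<m}(1+\|c_{r_j}\|^2)$ and $\delta\in(0,1)$, the output of a phase circuit
can be sampled to within total variation distance $\delta$ using $O(B/\delta^2)$ runs and
evaluations of $Q$.
\end{lemma}

This is a special case of the composition and implementation of transducers in \cite{bjy}.
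Appendix~\ref{app:aux} gives a direct proof.

\subsection{Estimating the Value}

We have $\omega_r=\exp(-2i\arctan(V/r))$. Phase estimation \cite{cemm} is a phase circuit
with $m$ gates that finds this angle to within $O(1/m)$ with probability at least $0.99$. If
$V\le8r$, it therefore finds $V$ to within $O(r/m)$. For relative error we first need a scale
$r$ comparable to $V$, and Algorithm~\ref{alg:main} begins by finding one.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Quantum Algorithm for Multistage Quadratic Programs}\label{alg:main}
\KwIn{Bounds $a,b,\bar V$ as in Proposition~\ref{prop:general}, and $\eps\in(0,1)$}
\KwOut{An estimate of $V$ with relative error $\eps$}
$\sigma\gets\sqrt{b/a}$ and $J\gets\lceil\log_2\bar V\rceil+4$\;
Simulate the phase circuit that performs one Hadamard test of $\omega_r$ for each
$r\in\{1,2,4,\dots,2^J\}$, using Lemma~\ref{lem:simulate} with $B=J+1+8\sqrt{ab}$ and
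$\delta=1/20$\;
$\hat r\gets$ the smallest scale whose test returned $0$, or $2^J$ if there is none\;
Simulate phase estimation of $\omega_{\hat r}$ with $m=\Theta(1/\eps)$ gates, using
Lemma~\ref{lem:simulate} with $B=m(1+\sqrt{ab})$ and $\delta=1/20$\;
$\hat\vartheta\gets$ the resulting estimate of $\arctan(V/\hat r)$, clipped to
$[0,\arctan8]$\;
\Return $\hat r\tan\hat\vartheta$
\end{algorithm}

\begin{proposition}\label{prop:general}
Let $z$ be an optimal policy of a multistage stochastic quadratic program.
\begin{enumerate}
\item Additive error: given $s_1\ge\|z\|_2$, $s_2\ge\|Qz\|_2$ and $0<\eps\le s_1s_2$, we can
estimate $V$ to within $\eps$ using $O(s_1s_2/\eps)$ runs.
\item Relative error: given $a,b,\bar V$ with $\|z\|_2^2\le aV$, $\|Qz\|_2^2\le bV$ and
$1\le V\le\bar V$, Algorithm~\ref{alg:main} estimates $V$ to within $\eps V$ using
$O(\sqrt{ab}/\eps+\log\bar V)$ runs.
\end{enumerate}
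The same bounds hold for the number of evaluations of $Q$.
\end{proposition}

\begin{proof}
For (1), take $\sigma=s_2/s_1$ and $r=2s_1s_2$. Then $\Lambda\le r$, so $\|c_r\|\le1$. By
Cauchy--Schwarz, $V\le s_1s_2\le r$. Apply Lemma~\ref{lem:simulate} to phase estimation with
$m=O(r/\eps)$, $B=2m$ and $\delta=1/20$.

For (2), Cauchy--Schwarz gives $ab\ge1$, and the choice of $\sigma$ gives
$\Lambda\le2\sqrt{ab}\,V$. By Lemma~\ref{lem:phase}, for every $r>0$,
\[
\|c_r\|^2\le2\sqrt{ab}\,\frac{rV}{r^2+V^2}
\le2\sqrt{ab}\,\min\Big\{\frac rV,\ \frac Vr,\ \frac12\Big\}.
\]
So $\|c_r\|^2\le\sqrt{ab}$, and the sum of $\|c_r\|^2$ over all powers of two is at most
$8\sqrt{ab}$. Both values of $B$ in the algorithm are therefore valid, and the cost bound
follows.

The exact Hadamard test at scale $r$ returns $1$ with probability
$|1-\omega_r|^2/4=V^2/(r^2+V^2)$. The probability that some scale $r\le V/8$ returns $0$ is
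at most the sum of $r^2/V^2$ over these scales, which is at most $1/48$. One of the scales
lies in $[8V,16V)$, and it returns $1$ with probability at most $1/65$. Outside these events,
$V/8<\hat r<16V$. Phase estimation then has error $O(\hat r/m)$, which is at most $\eps V$
for a suitable $m=\Theta(1/\eps)$. The total failure probability is at most
$\frac1{48}+\frac1{65}+\frac1{100}+\frac2{20}<\frac13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
From $Q\succeq I$ we get $1\le\|z\|_2^2\le V$. From $Q^2\preceq\kappa Q$ we get
$\|Qz\|_2^2\le\kappa V$. The policy $u=0$ shows that $V\le\kappa$. Apply
Proposition~\ref{prop:general}(2) with $a=1$ and $b=\bar V=\kappa$, and note that
$\log\kappa=O(\sqrt\kappa)$.

The lower bound is the usual one for mean estimation. Let $y_0$ be a bit with mean $q$, let
the later steps be idle, and let the cost be $1+(\kappa-1)y_0+|u|^2$. Compare $q=1/(4\kappa)$
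with $q'=(1+24\eps)q$. The two values satisfy $V'-V\ge3\eps$ and $V+V'\le11/4$. Hence
$(1+\eps)V<(1-\eps)V'$, and the algorithm must distinguish the two cases. Take the simulators
to be rotations by $\arcsin\sqrt q$ and $\arcsin\sqrt{q'}$. They differ by
$O(\eps/\sqrt\kappa)$ in operator norm, so each run increases the distance between the two
computations by at most that amount \cite{bbbv}. A constant distance requires
$\Omega(\sqrt\kappa/\eps)$ runs.
\end{proof}

The proof shows why the horizon disappears. A recursive method estimates an inner value and
passes it to the next link, and so it pays for error control at every stage. Here the
optimality conditions of all $D+1$ stages form the single identity \eqref{eq:kkt}, and
Lemma~\ref{lem:phase} is exact. The variable-time obstacle discussed in \cite{swb} does not
arise either. The tests in line~2 have very different catalyst norms, and we do not know in
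advance which are large, but Lemma~\ref{lem:simulate} charges only for their total.

\section{Controllers with Limited Memory}\label{sec:memory}

We now prove Theorem~\ref{thm:bqp}. The hardness argument stores the history of a quantum
computation in a least-squares problem, following the idea of \cite{hhl}. The memory window
plays the role of the qubit register.

\begin{proof}[Proof of Theorem~\ref{thm:bqp}]
\emph{Membership.} Here $U$ is a layer of Hadamard gates. For indices in the block $u_d$, let
$P_0$ check that all slots outside the window of $u_d$ are zero. Then $P$ averages over the
bits outside the window, so Lemma~\ref{lem:project} holds with the window in place of
$y_{<d}$. The optimality conditions change in the same way. Thus \eqref{eq:kkt} still holds,
and the rest of the upper bound is unchanged. The $N\times N$ unitary $C(y)$ can be computed
and compiled into gates to inverse polynomial precision in polynomial time, reversibly in $y$.
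Algorithm~\ref{alg:main} with $\eps=1/2$ then decides the problem in quantum polynomial time.

\emph{Hardness.} Hadamard and Toffoli gates suffice for BQP \cite{shi}. Take such a circuit
on $\mu+1$ qubits that starts from the uniform superposition and accepts with probability
$p\ge0.9$ or $p\le0.1$. We represent its states by real functions on $\{0,1\}^{\mu+1}$, with
the $L^2$ norm of the uniform measure. The initial state is $\psi_0\equiv1$.

We rewrite the circuit as $\psi_{t+1}=\mathcal O_t\psi_t$ for $0\le t<T$, where
\[
(\mathcal O_t\psi)(s,b)\coloneqq\sum_{a\in\{0,1\}}O_t(s)_{ba}\,\psi(a,s),
\qquad s\in\{0,1\}^\mu,\quad b\in\{0,1\},
\]
and $O_t(s)$ is an orthogonal $2\times2$ matrix. Such a step applies a controlled gate to the
first qubit and moves that qubit to the back. Steps with $O_t\equiv I$ bring any target to the
front, so $T$ is polynomial in the size of the circuit. We finish with the output qubit in
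front. Then $p=\|\Pi\psi_T\|_2^2$, where $\Pi$ multiplies by $\one\{a=1\}$.

Let $D\coloneqq\mu+T$ and $s_t\coloneqq(y_t,\dots,y_{t+\mu-1})$. For $1\le t\le T$, the
decision $v_t\coloneqq u_{\mu+t}\in\R^{\{0,1\}}$ is an arbitrary function of $s_t$. Put
$v_0\coloneqq(1,1)$ and $K\coloneqq20(T+1)^2$. The cost is
\[
1+|u|^2+K\Big[\sum_{t<T}\big((v_{t+1})_{y_t}-(O_t(s_t)v_t)_{y_{t+\mu}}\big)^2
+\tfrac12(v_T)_1^2\Big].
\]
The bracket is a quadratic form in $z$ that is at most $4|z|^2$. So the program is
$(1+4K)$-conditioned.

Identify $v_t$ with the function $\phi_t(a,s)\coloneqq v_t(s)_a$, so that $\phi_0=\psi_0$.
The string $(y_t,s_{t+1})$ equals $(s_t,y_{t+\mu})$ and is uniform. The expectation of the
bracket is therefore
\[
H\coloneqq\sum_{t<T}\|\phi_{t+1}-\mathcal O_t\phi_t\|_2^2+\|\Pi\phi_T\|_2^2.
\]
Each $\mathcal O_t$ is an isometry, so the triangle inequality gives
$\sqrt p\le\|\Pi\phi_T\|_2+\sum_{t<T}\|\phi_{t+1}-\mathcal O_t\phi_t\|_2$. By Cauchy--Schwarz,
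$H\ge p/(T+1)$. Equality holds for
\[
\phi_t=\mathcal O_t^{-1}\cdots\mathcal O_{T-1}^{-1}\Big(I-\frac{t}{T+1}\Pi\Big)\psi_T,
\]
and this policy has $\E|v_t|^2=2\|\phi_t\|_2^2\le2$. Setting the other decisions to zero, we
obtain
\[
20(T+1)p\le V\le20(T+1)p+2T+1.
\]
Thus $V\ge18(T+1)$ in one case and $V\le4(T+1)$ in the other.

Finally, round the number $1/\sqrt2$ in the Hadamard gates to $O(\log T)$ bits. This keeps
$Q\succeq I$ and changes $Q$ by at most $1/100$ in norm. So it changes $V$ by at most one
percent. Taking $\kappa=4K+2$ and $\theta=4.2(T+1)$ completes the reduction.
\end{proof}

\section*{Impact Statement}

This work is theoretical. Its algorithms need a fault-tolerant quantum computer, and its
separations are worst-case statements proved on constructed instances. They do not establish
an advantage for any particular model used in finance or engineering.

\begin{thebibliography}{99}\small

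\bibitem{arz} S.~Apers, J.~Roland and Y.~Zhang. Elfs, transducers and quantum walks.
arXiv:2605.30013, 2026.

\bibitem{bjy} A.~Belovs, S.~Jeffery and D.~Yolcu. Taming quantum time complexity.
\emph{Quantum} 8:1444, 2024.

\bibitem{by} A.~Belovs and D.~Yolcu. One-way ticket to Las Vegas and the quantum adversary.
Preprint, 2023.

\bibitem{bbbv} C.~Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses
of quantum computing. \emph{SIAM J. Comput.} 26, 1997.

\bibitem{bv} E.~Bernstein and U.~Vazirani. Quantum complexity theory. \emph{SIAM J. Comput.}
26, 1997.

\bibitem{bismut} J.-M.~Bismut. Linear quadratic optimal stochastic control with random
coefficients. \emph{SIAM J. Control Optim.} 14, 1976.

\bibitem{bhsw} J.~Blanchet, Y.~Hamoudi, M.~Szegedy and G.~Wang. Quantum speedup of non-linear
Monte Carlo problems. arXiv:2502.05094, 2025.

\bibitem{cemm} R.~Cleve, A.~Ekert, C.~Macchiavello and M.~Mosca. Quantum algorithms revisited.
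\emph{Proc. R. Soc. A} 454, 1998.

\bibitem{ez} L.~Epstein and S.~Zin. Substitution, risk aversion, and the temporal behavior of
consumption and asset returns: a theoretical framework. \emph{Econometrica} 57, 1989.

\bibitem{glss} D.~Gavinsky, T.~Lee, M.~Santha and S.~Sanyal. A composition theorem for
randomized query complexity via max conflict complexity. \emph{ICALP}, 2019. arXiv:1811.10752.

\bibitem{hhl} A.~Harrow, A.~Hassidim and S.~Lloyd. Quantum algorithm for linear systems of
equations. \emph{Phys. Rev. Lett.} 103, 2009.

\bibitem{ij} T.~Ito and S.~Jeffery. Approximate span programs. \emph{Algorithmica} 81, 2019.

\bibitem{jk} S.~Jeffery and S.~Kimmel. Quantum algorithms for graph connectivity and formula
evaluation. \emph{Quantum} 1:26, 2017.

\bibitem{kingman} J.~F.~C.~Kingman. The coalescent. \emph{Stochastic Process. Appl.} 13, 1982.

\bibitem{ko} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or,
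quantum Monte Carlo methods. \emph{SODA}, 2023.

\bibitem{ka} F.~Kubo and T.~Ando. Means of positive linear operators. \emph{Math. Ann.} 246,
1980.

\bibitem{montanaro} A.~Montanaro. Quantum speedup of Monte Carlo methods.
\emph{Proc. R. Soc. A} 471, 2015.

\bibitem{games} M.~Raat, M.~Incerti-Medici, J.~R.~Wootton, E.~van Nieuwenburg and D.~Bultrini.
How fast can a parent estimate the value of their children? A quantum algorithm for stochastic
games. arXiv:2609.35511, 2026.

\bibitem{radner} R.~Radner. Team decision problems. \emph{Ann. Math. Statist.} 33, 1962.

\bibitem{rw} R.~T.~Rockafellar and R.~J.-B.~Wets. Scenarios and policy aggregation in
optimization under uncertainty. \emph{Math. Oper. Res.} 16, 1991.

\bibitem{schweizer} M.~Schweizer. Variance-optimal hedging in discrete time.
\emph{Math. Oper. Res.} 20, 1995.

\bibitem{shk} B.~\c{S}en, Y.~Hu and D.~Kuhn. Multistage conditional compositional
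optimization. arXiv:2604.14075, 2026.

\bibitem{sl} M.~Serry and J.~Liu. Succinct infinite-horizon Lyapunov and LQR value problems
are BQP-complete. arXiv:2611.12757, 2026.

\bibitem{sn} A.~Shapiro and A.~Nemirovski. On complexity of stochastic programming problems.
In \emph{Continuous Optimization}, Springer, 2005.

\bibitem{shi} Y.~Shi. Both Toffoli and controlled-NOT need little help to do universal quantum
computing. \emph{Quantum Inf. Comput.} 3, 2003.

\bibitem{swb} Y.~Sun, G.~Wang and J.~Blanchet. Optimal quantum speedups for repeatedly nested
expectation estimation. arXiv:2602.08120, 2026.

\bibitem{rne} Y.~Syed and G.~Wang. Optimal randomized multilevel Monte Carlo for repeatedly
nested expectations. \emph{ICML}, 2023.

\bibitem{wwllj} J.~Wang, Y.~Wang, B.~Li, J.-P.~Liu and Z.~Ji. Near-optimal quantum algorithm
and complexity analysis for Riccati problems. arXiv:2609.37207, 2026.

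\bibitem{zkh} B.~Zhan, S.~Kimmel and A.~Hassidim. Super-polynomial quantum speed-ups for
Boolean evaluation trees with hidden structure. \emph{ITCS}, 2012.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:simulate}}\label{app:aux}

Let $K\coloneqq\lceil4B/\delta^2\rceil$. We use three registers: a clock with values modulo
$m+2K$, the register of the phase circuit, and the register on which $G_r$ acts. One step
$\mathsf S$ consists of two unitary operations.
\begin{enumerate}
\item If the clock value $j$ lies in $\{0,\dots,m-1\}$, apply $G_{r_j}$ to the third register,
controlled by $\Pi_j$.
\item If the third register is $\ket o$, apply $W_j$ to the second register and then increase
the clock by one. Here $W_j\coloneqq I$ for $j\notin\{0,\dots,m-1\}$.
\end{enumerate}
Testing for $\ket o$ is a known operation conjugated by $U$. So $\mathsf S$ uses $O(1)$ runs
and evaluations of $Q$.

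Let $\phi_j$ be the state of the exact phase circuit after $j$ rounds. For $0\le j<m$,
Lemma~\ref{lem:phase} gives
\[
\mathsf S\big(\ket j\phi_j\ket o+\ket j(\Pi_j\phi_j)\ket{c_{r_j}}\big)
=\ket{j+1}\phi_{j+1}\ket o+\ket j(\Pi_j\phi_j)\ket{c_{r_j}}.
\]
Summing over $j$, we get $\mathsf S(\ket0\phi_0\ket o+\Gamma)=\ket m\phi_m\ket o+\Gamma$,
where
\[
\Gamma\coloneqq\sum_{j=1}^{m-1}\ket j\phi_j\ket o
+\sum_{j=0}^{m-1}\ket j(\Pi_j\phi_j)\ket{c_{r_j}},\qquad\|\Gamma\|^2\le B.
\]
At every other clock value, $\mathsf S$ sends $\ket j\phi\ket o$ to $\ket{j+1}\phi\ket o$.
After $K$ steps, therefore,
\[
\mathsf S^K\Big(\sum_{j=-K+1}^{0}\ket j\phi_0\ket o+\Gamma\Big)
=\sum_{j=m}^{m+K-1}\ket j\phi_m\ket o+\Gamma.
\]
The algorithm prepares $K^{-1/2}\sum_{j=-K+1}^0\ket j\phi_0\ket o$ with one run and applies
$\mathsf S^K$. The result is within $2\|\Gamma\|/\sqrt K\le\delta$ of a unit product state
whose second register is $\phi_m$. Measuring that register proves the lemma. \qed

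\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

The argument traces ancestral lines backwards, as in coalescent theory \cite{kingman}. Let
$q\coloneqq2\lceil n^{1/5}\rceil$, and let $M=2^\ell$ lie in $[600q^3,1200q^3)$. Put
\[
T\coloneqq n/2-\ell,\qquad L\coloneqq2q+\lceil2M\ln(100q)\rceil.
\]
Since $qL=O(n^{4/5}\log n)$, we have $qL\le T$ for large $n$.

\paragraph{The hard distributions.}
Fix $c\in\{\pm1\}$, and call the flips in $\mathcal T_c$ \emph{active}. Group the first $2T$
flips into consecutive pairs. They describe a path in a $4$-ary tree of depth $T$, and each
pair contains one active flip. For a non-root node $v'$, let $\epsilon_{v'}$ be the active flip
on the edge into $v'$.

Every node $v$ has $M$ individuals, with signs $a_v\in\{\pm1\}^M$. The signs at the root are
fixed and sum to zero. Independently, draw a uniform two-to-one map
$\beta_v:\{\pm1\}\times[M]\to[M]$ for each internal node $v$, and a uniform permutation
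$\tau_{v'}$ of $[M]$ for each non-root node $v'$. If $v'$ is a child of $v$, the parent of
individual $i$ at $v'$ is the individual
\[
\rho_{v'}(i)\coloneqq\beta_v(\epsilon_{v'},\tau_{v'}(i))
\]
at $v$, and we set $a_{v'}(i)\coloneqq a_v(\rho_{v'}(i))$. If $w$ leads to the node $v$ at depth
$T$, the $\ell$ active flips among its last $2\ell$ flips spell an index $i_c(w)\in[M]$. We
define $f(w)\coloneqq a_v(i_c(w))$.

We check that $f\in\mathcal L_c$. Two children with the same active flip have the same average
sign. Since $\beta_v$ is two-to-one, the averages for the two values of the active flip have
mean equal to the average at $v$. By backward induction, the conditional mean of $f$ at a node
is the average sign there. It is zero at the root, and it does not change at any inactive flip,
including those among the last $2\ell$. Writing $f$ as the sum of its martingale increments
gives $f\in\mathcal L_c$.

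\paragraph{The tracing game.}
A deterministic player adaptively names $q$ individuals at depth $T$. For each one, its whole
ancestral \emph{line} is revealed, one parent at a time. The \emph{founder} of a line is its
individual at the root. While a line is being revealed, call a node \emph{branching} if at
least two of its children lie on the tree paths of the lines named so far, including the
current one. There are always fewer than $q$ branching nodes.

The families $(\rho_{v'})_{v'\text{ child of }v}$ are independent for different $v$. A
transcript only prescribes some values in each family. So the law of a new parent at $v$, given
the transcript, depends only on the parents already revealed at $v$. There are fewer than $q$
of these.

\paragraph{Step 1: the transcripts for $c=+1$ and $c=-1$ are within $1/100$ in total
variation.}
For either $c$, a single map $\rho_{v'}$ consists of $M$ draws without replacement from two
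copies of $[M]$. Hence a new parent at a non-branching node has the same conditional law for
both values of $c$.

Now consider a new parent $\rho_{v'}(i)$ at a branching node $v$. Condition further on the
permutation values that were used for the parents already revealed at $v$. Then $\tau_{v'}(i)$
is uniform on at least $M-q$ values. So $\beta_v$ is evaluated at a previously used argument
with probability at most $q/(M-q)\le2q/M$. Otherwise its value is a uniform draw from two
copies of $[M]$ with at most $q$ elements removed, which is within $q/(2M)$ of uniform on $[M]$.
For either $c$, the new parent is thus within $3q/M$ of uniform. This remains true after
averaging over the extra conditioning.

Couple the two games one parent at a time. They can first differ only at a branching node, with
probability at most $6q/M$ each time, and there are at most $q^2$ such times. The total is at
most $6q^3/M\le1/100$.

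\paragraph{Step 2: for either $c$, with probability at least $99/100$, lines that start at the
same node have the same founder.}
Let $\mathcal I_j$ be the statement that, among the first $j$ lines, any two that visit a
common node of depth at least $jL$ have the same founder. The statement $\mathcal I_1$ is
trivial. Condition on a transcript of $j<q$ lines that satisfies $\mathcal I_j$. Let $h$ be the
depth of the deepest node that the new line shares with an old line, and fix one old line
$\mathfrak l$ through that node. If $h<(j+1)L$, then $\mathcal I_{j+1}$ holds automatically.

Suppose that $h\ge(j+1)L$, and consider the $L$ steps of the new line from depth $h$ to depth
$h-L$. Call a step from $v'$ to $v$ \emph{regular} if $v$ is not branching and the distinct
individuals of old lines at $v'$ have distinct parents. The old lines form a forest with fewer
than $q$ leaves, so they merge at fewer than $q$ places. Hence at least $L-2q$ of the steps are
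regular.

Consider a regular step at which the new line has not yet met an individual of an old line. Some
number $k\ge1$ of distinct parents have been revealed at $v$, and each has one unused copy. The
new line receives one of them with probability $k/(2M-k)\ge1/(2M)$. It therefore fails to join
an old line by depth $h-L$ with probability at most
\[
\Big(1-\frac1{2M}\Big)^{L-2q}\le\frac1{100q}.
\]

Suppose that it does join an old line. This happens at a node of depth at least $jL$ that
$\mathfrak l$ visits. By $\mathcal I_j$, the new line has the same founder as $\mathfrak l$.
Every node that the new line shares with an old line is visited by $\mathfrak l$, so another use
of $\mathcal I_j$ gives $\mathcal I_{j+1}$. By a union bound, $\mathcal I_q$ holds with
probability at least $99/100$. Since $T\ge qL$, this proves Step~2.

\paragraph{Conclusion.}
Take a deterministic algorithm that makes at most $q/2$ queries to $f$. We turn it into a player
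that does not depend on $c$. For each query $w$, the player traces the two individuals
$i_{+1}(w)$ and $i_{-1}(w)$ at the node reached by $w$, and answers with the sign of the founder
of the first. If $c=+1$, all its answers equal $f(w)$. If $c=-1$, all its answers equal $f(w)$
with probability at least $99/100$, by Step~2. Together with Step~1, this shows that the
algorithm's output distributions in the two cases are within $1/50$ in total variation. By
averaging, the same holds for randomized algorithms. An algorithm with error $1/3$ needs a
distance of at least $1/3$. Hence $\RQ(F_n)>q/2\ge n^{1/5}$. \qed

\section{Proof of Corollary~\ref{cor:loewner}}

We use L\"owner's theorem in the form given in \cite{ka}, after a change of variable. Every
positive operator monotone function $g$ on $(0,\infty)$ can be written as
\[
g(\zeta)=g(1)\int_{[0,1]}\frac{\zeta}{(1-\lambda)\zeta+\lambda}\,d\nu(\lambda)
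\]
for a probability measure $\nu$. For $\zeta\ge1$, the integrand lies in $[1,\zeta]$ and is
nondecreasing in $\lambda$. Round $\lambda$ down to a fine finite grid in $[0,1)$. The new link
still maps $[1,\kappa]$ into itself, and it approaches $g$ uniformly on that interval as the grid
is refined. All the links are $\kappa$-Lipschitz there. So a grid that depends only on $D$,
$\kappa$ and $\eps$ changes $\gamma_0$ by at most $\eps/4$. The bounds below do not depend on the
grid. We may therefore assume that each $\nu$ has finite support in $[0,1)$.

For $d<D$, let $\Theta_d\coloneqq g_d(y_{\le d},1)$. Append to $y_d$ a sample $\lambda_d$ from the
measure of $g_d(y_{\le d},\cdot)$. This needs no additional simulator call and does not affect the
later outcomes. Let $z=(x_0,x_1,\dots,x_D)$, where $x_0=1$ and $x_d$ is a scalar decision made just
before stage $d$. Consider the cost
\[
\sum_{d=0}^{D}\ell_d,\qquad
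\ell_d\coloneqq\frac{(\sqrt{\Theta_d}\,x_d-\sqrt{\lambda_d}\,x_{d+1})^2}{1-\lambda_d}
\quad(d<D),\qquad\ell_D\coloneqq g_D(y)\,x_D^2.
\]
Minimizing a quadratic in one variable gives
\begin{equation}\label{eq:onestep}
\min_{x_{d+1}}\big(\ell_d+\gamma_{d+1}x_{d+1}^2\big)=X_dx_d^2,\qquad
X_d\coloneqq\frac{\Theta_d\,\gamma_{d+1}}{(1-\lambda_d)\gamma_{d+1}+\lambda_d}.
\end{equation}
Put $X_D\coloneqq g_D(y)$. Then $1\le X_d\le\kappa^2$, and the conditional mean of $X_d$ given the
history before stage $d$ is $\gamma_d\in[1,\kappa]$. By backward induction, the optimal remaining
cost before stage $d$ is $\gamma_dx_d^2$. In particular, $V=\gamma_0$.

All the costs are nonnegative, so the optimal policy satisfies
$\E[X_dx_d^2]=\E[\gamma_dx_d^2]\le V$. Since $\gamma_d\ge1$, this gives
\[
\|z\|_2^2\le(D+1)V.
\]

The coordinate of $Qz$ that corresponds to $x_d$ is half the derivative of the total cost with
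respect to $x_d$. Differentiating \eqref{eq:onestep} shows that $\ell_d$ contributes $X_dx_d$, and
the same is clear for $d=D$. For $d\ge1$, the first-order condition in \eqref{eq:onestep} at stage
$d-1$ shows that $\ell_{d-1}$ contributes $-\gamma_dx_d$. The coordinate is therefore $X_0$ for
$d=0$ and $(X_d-\gamma_d)x_d$ for $d\ge1$. In both cases its second moment is at most
$\E[X_d^2x_d^2]\le\kappa^2V$. Hence
\[
\|Qz\|_2^2\le\kappa^2(D+1)V.
\]
Apply Proposition~\ref{prop:general}(2) with accuracy $\eps/2$, $a=D+1$, $b=\kappa^2(D+1)$ and
$\bar V=\kappa$. \qed

\end{document}
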